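# Graph Structured Bandits and Nonlinear Control under Arbitrary Noise with Regret Polynomial in Causal Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for nonlinear structural equation models grow exponentially with the depth of the causal graph. The same factor appears in nonlinear control unless the system is stable or the noise is smooth. We show that neither condition is needed. For linearly parametrized or separable analytic mechanisms with additive noise of an arbitrary unknown distribution, we give policies whose regret is polynomial in the number of nodes and in the *logarithm* of the end-to-end Lipschitz constant. The regret is $\tilde{\mathcal O}(\sqrt T)$ for bandits and episodic control, and $\mathcal O(\ln T)$ for bandits with a fixed gap. The proof replaces linear dependence among features by coincidences among their subset sums. We also show that bounded eluder dimension does not suffice for such a result, that the logarithm cannot be dropped, and that a polynomial-time policy would learn parities with noise.

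## I. Introduction

An agent that chooses among exponentially many actions can only learn quickly if observing one action tells it something about the others. A *Structural Equation Model* (SEM) provides such a link. Each node of a directed graph computes a function of its parents and adds noise. The agent observes all nodes, so it can learn a few local mechanisms instead of many expected payoffs.

The difficulty is that local errors propagate. If each mechanism is $K$-Lipschitz, a path of length $L$ can amplify an error by $K^L$, and regret bounds inherit this factor. On deep graphs, the number of actions has then been traded for another exponential quantity. We ask whether this cost is real when payoffs lie in $[0,1]$.

An example shows why the noise matters. Let $y=w+x+e$, with unknown $w$, action $x$ and noise $e$ of constant variance. Pass $y$ through $L$ tent maps, so that the payoff oscillates in $y$ with period $2^{1-L}$. Smooth noise averages the oscillation out. If $e$ lies on the lattice $2^{1-L}\mathbb Z$, however, the best action depends on the $L$th binary digit of $w$. Least squares needs about $4^L$ samples to reach that digit, although a single observation reveals it. A general noise law can mix both behaviors at every scale, and estimating it at resolution $2^{-L}$ takes exponentially many samples.

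**Literature Overview.** Our starting point is the work of Bauschmann and Maghsudi [1], who extend the linear semi-bandit of [2] to analytic edge functions. Their bound is $\mathcal O(N\ln^2T)$ on $N$ nodes, provided that a Taylor remainder is below a quarter of the smallest gap. Its constants involve derivatives of the composed reward and an initialization phase, for which the proof gives estimates exponential in the path length. Bounds for causal bandits with linear [3], kernelized [4] and general Lipschitz mechanisms [5] are also exponential in $L$. The exponential lower bounds in [5] do not normalize the payoff, whose range can itself grow exponentially. We measure regret in units of that range.

In model-based reinforcement learning, depth is the episode length. The bound of [6] is proportional to the Lipschitz constant of the future value, and those of [7], [8] are explicitly exponential. Kakade et al. [9] obtain polynomial regret for Gaussian noise, using that a small shift changes a Gaussian law only slightly (see also [10]). The two regimes appear side by side in [11], whose guarantee is polynomial for Gaussian noise and exponential for sub-Gaussian noise.

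Arbitrary unknown distributions have been handled when the objective is known [12], [13], or when the dynamics are known [14]. When the dynamics are estimated, the bound of [14] is again proportional to the Lipschitz constant of the value function.

**Contribution.** We prove regret bounds polynomial in depth when both the mechanisms and the noise laws are unknown, with no smoothness or stability condition. To our knowledge, no such bound was available for general noise even when its law is known. The result covers causal bandits, the acyclic model of [1] with hidden model noise, and Lipschitz instances of the finite-dimensional control model of [9] with arbitrary noise. Three lower bounds describe its limits.

The main idea concerns the cost of shifting a noise law by a vector $v$. This cost is subadditive in $v$ but not homogeneous. Accuracy therefore does not transfer along real linear combinations of features, which is what elliptical potential arguments use. It does transfer along combinations with coefficients $\pm1$. By the pigeonhole principle, any $\mathcal O(D\ln(D/\eta))$ bounded feature vectors in dimension $D$ satisfy such a relation up to error $\eta$. Exponentially small $\eta$ is thus affordable.

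The other ingredients are known. Residuals are reused as noise samples in [14], and value functions serve as test functions in [15]. Our pairwise tests are of Scheffé–Yatracos type [16]. Counting subset sums goes back to Erdős and Moser [17]. The bucket argument in Lemma C.3 is that of [18], in the $\ell_1$ form of [19].

**Outline.** Section II defines the problem, Section III describes the policies, and Section IV states the results. Section V concludes. The proofs are in the appendix.

**Notation.** We write $[N]=\{1,\dots,N\}$ and $|\cdot|$ for the maximum norm, to which all Lipschitz constants refer. For a measure $\nu$, we write $\nu(g)=\int g\,d\nu$, and $\tau_v\nu$ is its translate by $v$. The letter $c$ denotes absolute constants, and $\tilde{\mathcal O}$ hides powers of $\ln T$.

## II. Problem Statement

We index the nodes by $[N]$ in a causal order that the agent knows. The edges need not be known. Each action $x$ in a finite set $\mathcal X$ activates a known set $\mathcal I(x)\subseteq[N]$. Playing $x$ generates the signals

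$$
y_i=\begin{cases}f_i^*(u_i)+e_i,& i\in\mathcal I(x),\\ 0,&\text{otherwise,}\end{cases}\qquad u_i=(x,y_1,\dots,y_{i-1}).\tag{1}
$$

The *mechanism* $f_i^*$ is an unknown member of a class $\mathcal F_i$ of $[-1,1]$-valued functions. The noise $e_i$ has an unknown law $\mathcal B_i$ on $[-1,1]$ and is drawn independently across nodes and rounds. This law may be discrete, singular, degenerate or biased. Unbounded noise is treated in Appendix B.

The agent observes $\mathbf y$ but not $\mathbf e$, and receives the payoff $r(x,\mathbf y)\in[0,1]$ for a known function $r$. Let $\mu(x)$ be the expected payoff, $\mu^*$ its maximum and $\Delta$ the smallest positive gap $\mu^*-\mu(x)$. The *expected regret* is

$$\mathcal R(T)=T\mu^*-\mathbb E\sum_{t=1}^T\mu(x_t).$$

In the *control variant*, a round is an episode of $N$ steps from a fixed state $y_0$, and

$$y_i=f_i^*(u_i)+e_i\in\mathbb R^p,\qquad u_i=(x_i,y_{i-1}).\tag{2}$$

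The control $x_i$ lies in a compact metric space and is chosen after seeing $y_{i-1}$. Mechanisms are continuous with values in $[-1,1]^p$, and $\mathcal B_i$ is any law on $[-1,1]^p$. The payoff is $\frac1N\sum_i r_i(u_i)$ for known continuous $r_i$ with values in $[0,1]$. Here $\mu^*$ is the supremum over *all* measurable policies. In the bandit model we set $p=1$.

All functions are defined for signals in $[-2,2]$ and are extended to other values by clipping each coordinate. Two quantities describe an instance.

*Sensitivity.* Let all members of the $\mathcal F_i$ be $K$-Lipschitz in the signals, and let $r$ or the $r_i$ be $K_r$-Lipschitz in the signals, where $K,K_r\ge1$. Let $L$ bound the length of directed paths in the dependency graph of every tuple in $\prod_i\mathcal F_i$. The choice $L=N-1$ is always valid, and we use it for (2). We set

$$\Lambda=K_rK^L.$$

*Dimension.* Let $D(\eta)\ge1$ be a nonincreasing integer function with the following property. For every $i$ and $\eta\in(0,1)$, some linear space of bounded functions, of dimension at most $D(\eta)$, approximates every coordinate of every $f\in\mathcal F_i$ uniformly within $\eta$.

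For a class that is linear in known features, $D$ is the number of features. For sums of analytic edge functions on an unknown graph, $D(\eta)=\mathcal O(N\ln(2/\eta))$.

## III. Decision-Making Strategy

Both policies use the same three components, run with a budget $n\ge2$. We set

$$
\eta=\frac1{\Lambda n},\qquad m_n=\lceil 6D(\eta)\ln(2\Lambda n)\rceil,\qquad
\Xi_n=\begin{cases}Nm_n+\ln|\mathcal X|&\text{for (1)},\\ Npm_n&\text{for (2)},\end{cases}
$$

$$\alpha_n=4\sqrt{\Xi_n/n},\qquad \gamma_n=7m_n\alpha_n\ln n.$$

### A. Residual Models

Let $\bar{\mathcal F}_i\subseteq\mathcal F_i$ be a smallest $4\eta$-net in the uniform norm. For each node $i$, the agent spends $n$ separate rounds on collecting a *batch* of pairs $(u_i,y_i)$. The actions or policies for all $N$ batches are fixed before the first batch begins.

For $f\in\bar{\mathcal F}_i$, let $\hat{\mathcal B}^f$ be the empirical distribution of the residuals $y_i-f(u_i)$ in batch $i$. The predicted and true laws of $y_i$ at an input $u$ are

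$$P^f(u)=\tau_{f(u)}\hat{\mathcal B}^f,\qquad P_i^*(u)=\tau_{f_i^*(u)}\mathcal B_i.$$

Each tuple $\mathbf f\in\prod_i\bar{\mathcal F}_i$ thus defines a complete model.

### B. Test Functions

For (1), let $V_i^{\mathbf f}(u_i,y_i)$ be the expected payoff when the nodes after $i$ follow the model $\mathbf f$. Let $\mu^{\mathbf f}(x)$ be the expected payoff when all nodes do. For (2), let $V_N^{\mathbf f}=0$ and

$$V_{i-1}^{\mathbf f}(y)=\max_x\Big\{\tfrac1Nr_i(x,y)+P^{f_i}(x,y)\big(V_i^{\mathbf f}\big)\Big\},\tag{3}$$

and read $V_i^{\mathbf f}(u,y)$ as $V_i^{\mathbf f}(y)$.

The class $\mathcal G_i$ consists of the functions $y\mapsto V_i^{\mathbf f}(u,y+v)$, for all $\mathbf f$, $u$ and $v\in\mathbb R^p$, together with one minus each of them. For signed measures of total mass zero, we define the seminorm

$$\|\nu\|_i=\sup_{g\in\mathcal G_i}\nu(g).$$

It is translation invariant because all shifts $v$ are included.

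### C. Online Elimination

The batches are followed by $n$ *test rounds*. Each node keeps a set of candidates, initially $\bar{\mathcal F}_i$. It also keeps a score $Z(f,f')$, initially zero, for each ordered pair in $\bar{\mathcal F}_i$.

Suppose node $i$ is active with input $u$ and output $y$. For every pair, we pick a function $g\in\mathcal G_i$ that attains $\|P^f(u)-P^{f'}(u)\|_i$, without looking at $y$, and update

$$Z(f,f')\leftarrow Z(f,f')+P^f(u)(g)-g(y).\tag{4}$$

A candidate $f$ is discarded once $Z(f,f')>2n\alpha_n$ for some $f'\in\bar{\mathcal F}_i$. If this would discard all candidates of a node, none is discarded. We write $\mathcal V_{t,i}$ for the candidates at the start of test round $t$, and $\mathcal V_t=\prod_i\mathcal V_{t,i}$.

### D. Algorithms

**Algorithm 1: Evaluation of an action set $\mathcal X'$ with budget $n$.**

1. For each $i$, collect batch $i$ with a fixed action in $\mathcal X'$ that activates $i$. If there is none, play any action of $\mathcal X'$ for $n$ rounds and ignore node $i$. Value functions are formed only for actions in $\mathcal X'$.
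2. For $t=1,\dots,n$, play $x_t\in\mathcal X'$ maximizing $\max_{\mathbf f,\mathbf f'\in\mathcal V_t}\big(\mu^{\mathbf f}(x)-\mu^{\mathbf f'}(x)\big)$, and apply (4).
3. Return $\mu^{\mathbf f}$ for some $\mathbf f\in\mathcal V_n$.

**Algorithm 2: Bandit policy.** Let $\mathcal X'=\mathcal X$, and let $R$ be the least odd integer with $R\ge16\ln T$. For epochs with $n=2,4,8,\dots$:

1. Run Algorithm 1 on $(\mathcal X',n)$ afresh $R$ times, and let $\hat\mu$ be the pointwise median of the outputs.
2. Remove from $\mathcal X'$ every $x$ with $\hat\mu(x)<\max_{\mathcal X'}\hat\mu-24N\gamma_n$.

**Algorithm 3: Control policy.** For epochs with $n=2,4,8,\dots$:

1. Draw one policy uniformly from the test rounds of the previous epoch, or take any policy in the first epoch. Collect all $N$ batches with it.
2. For $t=1,\dots,n$, choose $\mathbf f_t\in\mathcal V_t$ maximizing $V_0^{\mathbf f}(y_0)$, play the policy $\pi_t$ that attains the maxima in (3) for $\mathbf f_t$, and apply (4).

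## IV. Theoretical Analysis

Each statement ends with a pointer to its proof.

**Assumption IV.1.** The classes $\mathcal F_i$ contain the true mechanisms. The classes, $\Lambda$ and $D(\cdot)$ are known, and the latter two are finite.

We define

$$\Psi_n=N^3m_n^2\,\big(Nm_n+\ln|\mathcal X|\big)\ln^2n,\qquad n_\Delta=\max\{2\le n\le T:\ 48N\gamma_n\ge\Delta\}.$$

**Theorem IV.2.** *Under Asm. IV.1, for all noise laws and all $T\ge2$, Algorithm 2 satisfies*

$$\mathcal R(T)\le c\,\min\Big\{\sqrt{\Psi_T\,T\ln T},\ \ \frac{\Psi_{n_\Delta}\ln T}{\Delta}\Big\}.$$

[Appendix C]

For constant $D$ and $\lambda=\ln(2K_r)+L\ln K$, the first bound reads

$$\tilde{\mathcal O}\Big(N^{3/2}D\lambda\sqrt{(ND\lambda+\ln|\mathcal X|)\,T}\Big).$$

More generally, suppose $D(\eta)\le D_0\ln^q(3/\eta)$ for a fixed $q$. Then $n_\Delta$ is bounded by a polynomial in $N$, $D_0$, $\lambda$, $\ln|\mathcal X|$ and $1/\Delta$, uniformly in $T$. The second bound becomes

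$$\mathrm{poly}\big(N,D_0,\lambda,\ln|\mathcal X|,\ln(1/\Delta)\big)\,\frac{\ln T}{\Delta}.$$

Neither bound has an additional initialization term. The orders $\sqrt T$ and $\ln T$ cannot be improved, since (1) contains Bernoulli bandits [20].

**Theorem IV.3.** *Under Asm. IV.1, for all noise laws and all $T\ge2$, Algorithm 3 satisfies*

$$\mathcal R(T)\le c\,N^2m_T^{3/2}\sqrt{pT}\,\ln T.$$

[Appendix D.1]

For constant $D$, this is $\tilde{\mathcal O}\big(N^2(D\lambda)^{3/2}\sqrt{pT}\big)$. Polynomial dependence on the episode length therefore holds for chaotic dynamics with discrete or singular noise as well.

We next return to the separable model of [1]:

$$\mathbf y=\mathbf F(\mathbf y)+\mathbf z+\mathbf e,\qquad \mathbf F(\mathbf y)_i=\sum_jF_{ij}(y_j),\qquad z_i=x_ib_i.$$

Here $\mathbf x\in\mathcal X\subseteq\{0,1\}^N$, the vectors $\mathbf z$ and $\mathbf y$ are observed, and the payoff is $\sum_iy_i$.

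**Corollary IV.4.** *Let $\mathbf F$ be strictly triangular, with unknown edges. Let the $b_i\in[0,1]$ and the hidden $e_i$ be independent with arbitrary unknown laws, and let $|y_i|,|e_i|\le B$ under all actions. Suppose each $F_{ij}$ extends holomorphically, with modulus at most $M$, to the interior of the ellipse with foci $\pm B$ and semi-axis sum $\varrho B$. Here $B\ge1$, $M\ge2$ and the fixed constant $\varrho>1$ are known. Then Algorithm 2 satisfies*

$$\mathcal R(T)\le\min\Big\{B\,\mathrm{poly}(N,\ln M,\ln T)\sqrt T,\ \ B^2\,\mathrm{poly}\big(N,\ln M,\ln(2+B/\Delta)\big)\frac{\ln T}{\Delta}\Big\}.$$

[Appendix D.2]

No Taylor condition, density bound or finite-dimensional function space is required.

One might expect $D$ to be replaceable by the eluder dimension, which governs the bounds in [5], [6]. Part (a) of the next theorem rules this out. Part (b) shows that, unlike in the Gaussian case, some dependence on $\Lambda$ must remain.

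**Theorem IV.5.** *The following hold even if the noise laws are known.*

*(a) For every even $L\ge6$, there is a chain of $L+1$ nodes with $K=2$, $K_r=1$ and $\ln|\mathcal X|\le L$ in which only the first mechanism is unknown. Its class is generalized linear with one scalar parameter and has eluder dimension at most $9$ at every scale. For $T\le2^{L/2-3}$, every policy has $\mathcal R(T)\ge T/2$ on some instance.*

*(b) For every $J\ge4$, there is a problem with $N=1$, $D\equiv1$, $|\mathcal X|=J$ and $\ln\Lambda=\mathcal O(J\ln J)$ in which, for $T\le J/4$, every policy has $\mathcal R(T)\ge T/2$ on some instance.* [Appendix D.3]

Our algorithms enumerate exponentially large nets. Under a standard hardness assumption, they cannot be made efficient in general. In *learning parity with noise* (LPN) [21], one must recover $w\in\{0,1\}^d$ from samples $(z,\langle w,z\rangle+\xi\bmod2)$, where $z$ is uniform and $\xi$ is an independent Bernoulli$(1/8)$ bit.

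**Proposition IV.6.** *Suppose a polynomial-time policy achieves regret $\mathrm{poly}(N,D,\ln\Lambda,\ln|\mathcal X|)\,T^{1-a}$ in model (1) with linearly parametrized classes, for a constant $a>0$. Then LPN is solvable in randomized polynomial time. This holds even if the noise laws and the optimal action of every candidate model are given.* [Appendix D.4]

## V. Conclusion

With linearly parametrized or separable analytic mechanisms and independent additive noise, depth has only a polynomial statistical cost, whatever the noise law. A single generalized linear mechanism can already make the cost exponential.

We do not claim that our polynomial exponents are optimal. The proofs use a known causal order and exact observation of the signals. Unknown orders, cyclic graphs and measurement noise remain open.

## References

[1] C. Bauschmann and S. Maghsudi, "Graph structured combinatorial semi-bandit with nonlinear reward associations through separable signals," arXiv:2606.14650, 2026.

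[2] B. Nourani-Koliji, S. Ghoorchian, and S. Maghsudi, "Linear combinatorial semi-bandit with causally related rewards," *IJCAI*, 2022.

[3] B. Varici, K. Shanmugam, P. Sattigeri, and A. Tajer, "Causal bandits for linear structural equation models," *JMLR*, 2023.

[4] S. Sussex, A. Makarova, and A. Krause, "Model-based causal Bayesian optimization," *ICLR*, 2023.

[5] Z. Yan, D. Wei, D. Katz-Rogozhnikov, P. Sattigeri, and A. Tajer, "Causal bandits with general causal models and interventions," *AISTATS*, 2024.

[6] I. Osband and B. Van Roy, "Model-based reinforcement learning and the eluder dimension," *NeurIPS*, 2014.

[7] S. Curi, F. Berkenkamp, and A. Krause, "Efficient model-based reinforcement learning through optimistic policy search and planning," *NeurIPS*, 2020.

[8] S. Ganguly, K. Pandit, and A. Ghosh, "Optimistic policy learning under pessimistic adversaries with regret and violation guarantees," arXiv:2604.14243, 2026.

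[9] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun, "Information theoretic regret bounds for online nonlinear control," *NeurIPS*, 2020.

[10] Y. Fan and Y. Ming, "Model-based reinforcement learning for continuous control with posterior sampling," *ICML*, 2021.

[11] B. Sukhija, L. Treven, C. Sancaktar, S. Blaes, S. Coros, and A. Krause, "Optimistic active exploration of dynamical systems," *NeurIPS*, 2023.

[12] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu, "Combinatorial multi-armed bandit with general reward functions," *NeurIPS*, 2016.

[13] T. Hu and R. Ghuge, "Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback," arXiv:2610.17320, 2026.

[14] M. Alharbi, M. Roozbehani, and M. Dahleh, "Sample efficient reinforcement learning with partial dynamics knowledge," *AAAI*, 2024.

[15] W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, and J. Langford, "Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches," *COLT*, 2019.

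[16] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

[17] P. Erdős, "Problems and results in additive number theory," *Colloque sur la Théorie des Nombres*, Brussels, 1955.

[18] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," *NeurIPS*, 2013.

[19] Q. Liu, A. Chung, C. Szepesvári, and C. Jin, "When is partially observable reinforcement learning not scary?" *COLT*, 2022.

[20] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[21] A. Blum, A. Kalai, and H. Wasserman, "Noise-tolerant learning, the parity problem, and the statistical query model," *J. ACM*, 2003.

[22] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.

## Appendix

### A. COMPARISON

| Work | Mechanisms | Noise | Dependence on depth |
|---|---|---|---|
| [1] | Separable, analytic | Exogenous densities bounded below | Exponential constants |
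| [4] | RKHS, known graph | Bounded, known law | Exponential |
| [5] | Bounded eluder dimension, known graph | Sub-Gaussian | Exponential |
| [7] | Calibrated dynamics model | Sub-Gaussian | Exponential |
| [9] | RKHS dynamics | Gaussian | Polynomial |
| This paper | Lipschitz, polylogarithmic $D(\eta)$, known order | Arbitrary, unknown law | Polynomial |

### B. ADAPTATIONS

*Unbounded noise.* Suppose the conditions on mechanisms and payoffs hold for all real signals, and $\mathbb E|e_i|^a\le A$ for known $a>0$ and $A\ge1$. Put $B=(ANT^2)^{1/a}$. By Markov's inequality, conditioning all noise terms on $|e_i|\le B$ changes each expected payoff by at most $T^{-2}$. It changes the law of the $T$ rounds by at most $1/T$ in total variation. The regret therefore changes by at most $3$.

Dividing all signals by $B$ preserves $K$ and $D(\cdot)$ and multiplies $K_r$ by $B$. Both $\sqrt T$ bounds thus hold with $\ln\Lambda$ increased by $a^{-1}\ln(ANT^2)$. This includes Cauchy noise.

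*Continuous interventions.* Suppose the actions in (1) form the cube $[0,1]^k$, all nodes are active, and the Lipschitz bounds hold jointly in action and signals. Then $\mu$ is $K\Lambda$-Lipschitz. A grid of mesh $1/(K\Lambda T)$ adds at most $1$ to the regret and has $\ln|\mathcal X|=\mathcal O(k\ln(K\Lambda T))$.

### C. PROOF OF THEOREM IV.2

#### 1) Notations

This subsection and the next apply to both models. We consider one run, consisting of $N$ batches and $n$ test rounds. We condition on the past and on the actions or policy chosen for the batches. We fix a node $i$ and drop the indices $i$ and $n$ where possible. Put $\ell=\ln(2\Lambda n)$ and $D=D(\eta)$, so that $\Xi\ge pm$ and $m\ge6D\ell>8$. The *discrepancy* of a candidate is

$$\delta_f(u)=\|P^f(u)-P^*(u)\|\in[0,1].$$

We record three elementary facts.

*(F1) $\ln|\bar{\mathcal F}_i|\le pm/3$.* The approximants of the members of $\mathcal F_i$ lie in a ball of radius $2$ in a normed space of dimension at most $pD$. This ball is covered by $(5/\eta)^{pD}$ balls of radius $\eta$. Doubling their radii covers $\mathcal F_i$. Choosing a member of $\mathcal F_i$ in each enlarged ball that contains one gives a $4\eta$-net. Finally, $\ln(5/\eta)\le2\ell$.

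*(F2) Every $V_i^{\mathbf f}$ is $\Lambda$-Lipschitz in its signal arguments and depends on them only through their clipped values.* For (1), fix the residuals drawn after node $i$ and perturb $y_1,\dots,y_i$ by at most $\varepsilon$. By induction, a node whose longest incoming path has length $l$ moves by at most $K^l\varepsilon$. The payoff moves by at most $\Lambda\varepsilon$. For (2), recursion (3) gives $\mathrm{Lip}(V_{i-1})\le K_r/N+K\,\mathrm{Lip}(V_i)$, so all constants are at most $K_rK^{N-1}$. The statement on clipping is inherited from the mechanisms and payoffs.

*(F3) The restrictions of $\mathcal G_i$ to $[-1,1]^p$ have a uniform $1/n$-net of size at most $\exp(\Xi)$.* By clipping, shifts $v\in[-3,3]^p$ suffice. Discretize each coordinate of $v$, and for (1) each signal in $u$, with mesh $\eta$. This uses at most $7/\eta\le\exp(m/3)$ values per coordinate and causes error at most $\Lambda\eta=1/n$. By (F1), the logarithm of the size is at most $\ln2+\ln|\mathcal X|+2Nm/3$ for (1), and at most $\ln2+(N+1)pm/3$ for (2). Both are at most $\Xi$.

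Clipping also shows that the supremum defining $g$ in (4) is that of a continuous function on a compact parameter set. A maximizer therefore exists and can be chosen measurably. The same holds for (3).

#### 2) Auxiliary Results

**Lemma C.1 (short relations).** *Let $m\le n$. For any inputs $u^1,\dots,u^m$, there are disjoint nonempty sets $S,S'\subseteq[m]$ of equal size such that every difference $\theta$ of two members of $\mathcal F$ satisfies*

$$\Big|\sum_{j\in S}\theta(u^j)-\sum_{j\in S'}\theta(u^j)\Big|\le4m\eta.$$

*Proof.* By Auerbach's lemma, the approximating space has a basis $\phi_1,\dots,\phi_{D'}$, with $D'\le D$, such that $\|\phi_k\|_\infty=1$ and $\max_k|w_k|\le\|\sum_kw_k\phi_k\|_\infty$ for all coefficients $w$. Label each $A\subseteq[m]$ by its size and by the integers

$$\Big\lfloor\frac D\eta\sum_{j\in A}\phi_k(u^j)\Big\rfloor,\qquad k\in[D'].$$

Since $D\le m\le n$, the number of labels is at most

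$$(m+1)\Big(\frac{2mD}\eta+2\Big)^D\le2n(4\Lambda n^3)^D\le\exp(4D\ell)\le\exp(2m/3)<2^m.$$

Two distinct subsets thus share a label. Removing their intersection gives $S$ and $S'$, over which the sums of each $\phi_k$ differ by at most $\eta/D$.

Each coordinate of $\theta$ is within $2\eta$ of some $\sum_kw_k\phi_k$ of norm at most $2+2\eta\le3$. Its sums over $S$ and $S'$ therefore differ by at most $3\eta+2m\eta\le4m\eta$. $\square$

**Lemma C.2 (transfer).** *For the sets of Lemma C.1, every $f\in\bar{\mathcal F}$ and every $k\in S\cup S'$,*

$$\delta_f(u^k)\le\sum_{j\in(S\cup S')\setminus\{k\}}\delta_f(u^j)+\frac{4m}n.$$

*Proof.* Let $\rho(v)=\|\tau_v\mathcal B-\mathcal B\|$. By translation invariance, $\rho$ is even and subadditive. By (F2), $\rho(v)\le\Lambda|v|$.

Put $\theta=f^*-f$. Translation invariance also gives $\delta_f(u)=\|\hat{\mathcal B}^f-\tau_{\theta(u)}\mathcal B\|$. The triangle inequality for the three measures $\hat{\mathcal B}^f$, $\tau_{\theta(u)}\mathcal B$ and $\tau_{\theta(u')}\mathcal B$ yields

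$$\delta_f(u)-\delta_f(u')\le\rho\big(\theta(u)-\theta(u')\big)\le\delta_f(u)+\delta_f(u').\tag{5}$$

By symmetry, let $S=\{a_1,\dots,a_q\}$ and $S'=\{b_1,\dots,b_q\}$ with $k=a_1$. By Lemma C.1, the vector $\theta(u^{a_1})-\theta(u^{b_1})$ is within $4m\eta$ of $\sum_{l\ge2}\big(\theta(u^{b_l})-\theta(u^{a_l})\big)$. The left inequality of (5) and subadditivity give

$$\delta_f(u^{a_1})\le\delta_f(u^{b_1})+\sum_{l=2}^q\rho\big(\theta(u^{b_l})-\theta(u^{a_l})\big)+4m\Lambda\eta.$$

Now apply the right inequality of (5) to each summand, and use $\Lambda\eta=1/n$. $\square$

**Lemma C.3 (potential bound).** *Let $(u^t,f_t)$ be a sequence of at most $n$ inputs and candidates with $\sum_{s<t}\delta_{f_t}(u^s)\le\beta$ for all $t$. Then*

$$\sum_t\delta_{f_t}(u^t)\le m(6+\beta\ln n).$$

*Proof.* The claim is trivial if $m>n$. Otherwise, put $\zeta_t=\max\{0,\delta_{f_t}(u^t)-4m/n\}$ and fix $\kappa>0$. Distribute the indices with $\zeta_t>\kappa$, in increasing order, over initially empty buckets. Index $t$ enters the first bucket whose current content $A$ satisfies $\sum_{s\in A}\delta_{f_t}(u^s)\le\kappa$. The buckets are disjoint, so $t$ skips at most $\beta/\kappa$ of them.

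No bucket reaches size $m$. If one did, we could apply Lemma C.1 to its inputs and let $k$ be the latest index in $S\cup S'$. The other indices of $S\cup S'$ were in the bucket when $k$ entered. Lemma C.2 with $f=f_k$ would then give $\zeta_k\le\kappa$, a contradiction.

Hence at most $m(1+\beta/\kappa)$ indices have $\zeta_t>\kappa$, and

$$\sum_t\zeta_t\le1+\int_{1/n}^1m\Big(1+\frac\beta\kappa\Big)d\kappa\le1+m+m\beta\ln n.$$

The subtracted terms add at most $4m$. $\square$

Let $\omega_{t,i}$ be the largest discrepancy of a candidate in $\mathcal V_{t,i}$ at the input of node $i$ in test round $t$. We set $\omega_{t,i}=0$ if the node is inactive. Fix $f_i^\circ\in\bar{\mathcal F}_i$ within $4\eta$ of $f_i^*$.

**Lemma C.4 (one node).** *However the test rounds are played, with probability at least $1-1/n$ the candidate $f_i^\circ$ is never discarded and $\sup_u\delta_{f_i^\circ}(u)\le\alpha$. Moreover,*

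$$\mathbb E\sum_{t=1}^n\omega_{t,i}\le n\gamma.$$

*Proof.* The class $\mathcal G_i$ is determined by the batches of the nodes after $i$. These come from other rounds with preassigned actions or policies, so $\mathcal G_i$ is independent of batch $i$.

Let $\tilde{\mathcal B}$ be the empirical law of the true noise terms $e_i$ in batch $i$. By Hoeffding's inequality and (F3),

$$\|\tilde{\mathcal B}-\mathcal B\|\le\sqrt{\Xi/n}+2/n,$$

except with probability $2\exp(-\Xi)$. For every $u$, the measure $\tau_{-f^*(u)}P^{f^\circ}(u)$ arises from $\tilde{\mathcal B}$ by moving each sample point by at most $8\eta$. Since $\Xi n\ge16$, it follows that

$$\delta_{f^\circ}(u)\le\sqrt{\Xi/n}+10/n\le\alpha\qquad\text{for all }u.\tag{6}$$

Split the increment in (4) as

$$\big(P^f(u)-P^*(u)\big)(g)+\big[P^*(u)(g)-g(y)\big].\tag{7}$$

Given the batches, the earlier rounds and $u$, the function $g$ is fixed and $y$ has law $P^*(u)$. The bracketed terms are therefore martingale differences bounded by $1$. We apply the maximal Azuma–Hoeffding inequality and take a union bound over the pairs, of which there are at most $\exp(\Xi)$ by (F1). All partial sums of bracketed terms then lie in $[-n\alpha,n\alpha]$, except with probability

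$$2\exp(\Xi-n\alpha^2/2)\le2\exp(-\Xi).$$

The total failure probability is at most $4\exp(-\Xi)\le1/n$. Suppose neither failure occurs.

For a pair $(f^\circ,f')$, the first term of (7) is at most $\alpha$ by (6). Thus $Z(f^\circ,f')\le2n\alpha$ throughout. The candidate $f^\circ$ survives, and no removal is ever suspended.

For a pair $(f,f^\circ)$, the choice of $g$ and (6) show that the first term of (7) is at least

$$\|P^f(u)-P^{f^\circ}(u)\|-\alpha\ge\delta_f(u)-2\alpha.$$

Every $f\in\mathcal V_{t,i}$ has $Z(f,f^\circ)\le2n\alpha$ at the start of round $t$. Its discrepancies at the inputs of the earlier active test rounds therefore sum to at most $2n\alpha+n\alpha+2n\alpha=5n\alpha$.

Apply Lemma C.3 to the active rounds, with $f_t$ attaining $\omega_{t,i}$. Since $n\alpha\ln n\ge6$,

$$\sum_t\omega_{t,i}\le m(6+5n\alpha\ln n)\le6mn\alpha\ln n.$$

The failure event adds at most $1$ to the expectation. $\square$

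#### 3) Proof

*Step 1: accuracy of Algorithm 1.* Fix $\mathbf f$ and $x\in\mathcal X'$, and generate $\mathbf y$ from the true model. The sequence

$$\mu^{\mathbf f}(x),\ V_1^{\mathbf f}(u_1,y_1),\ \dots,\ V_N^{\mathbf f}(u_N,y_N)$$

ends at $r(x,\mathbf y)$ and does not change at inactive nodes. For an active node $i$, the term preceding $V_i^{\mathbf f}(u_i,y_i)$ equals $P^{f_i}(u_i)\big(V_i^{\mathbf f}(u_i,\cdot)\big)$. Telescoping gives

$$\mu^{\mathbf f}(x)-\mu(x)=\mathbb E\sum_{i\in\mathcal I(x)}\big(P^{f_i}(u_i)-P_i^*(u_i)\big)\big(V_i^{\mathbf f}(u_i,\cdot)\big).\tag{8}$$

Since $V_i^{\mathbf f}(u_i,\cdot)\in\mathcal G_i$, the $i$th summand has absolute value at most $\delta_{f_i}(u_i)$. No factor $\Lambda$ arises here.

Let $W_t$ be the maximum attained by $x_t$ in Algorithm 1, and let $\mathbb E_t$ condition on the history before test round $t$. By (8), $W_t\le2\,\mathbb E_t\sum_i\omega_{t,i}$. The sets $\mathcal V_t$ are nested, so $W_t$ is nonincreasing. Lemma C.4 gives $\mathbb EW_n\le2N\gamma$.

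With probability at least $1-N/n$, we have $\mathbf f^\circ\in\mathcal V_n$ and, by (8), $|\mu^{\mathbf f^\circ}-\mu|\le N\alpha$ on $\mathcal X'$. The output therefore satisfies

$$\mathbb E\max_{x\in\mathcal X'}|\mu^{\mathbf f}(x)-\mu(x)|\le2N\gamma+N\alpha+N/n\le3N\gamma.$$

By Markov's inequality, with probability at least $3/4$ its uniform error is at most

$$\varepsilon_n:=12N\gamma_n=336\sqrt{\Psi_n/(Nn)}.$$

*Step 2: elimination of actions.* Step 1 holds conditionally on all earlier runs. By Hoeffding's inequality, a majority of the $R$ runs of an epoch is accurate, except with probability $\exp(-R/8)\le T^{-2}$. In that case $|\hat\mu-\mu|\le\varepsilon_n$ on $\mathcal X'$. There are at most $T$ epochs, so failures contribute at most $1$ to the regret.

Without failures, an optimal action is never removed. Every action that survives the epoch with budget $n$ then has gap at most $4\varepsilon_n$. The next epoch lasts $2n(N+1)R$ rounds and has regret at most

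$$8n(N+1)R\,\varepsilon_n\le cR\sqrt{Nn\Psi_n}.\tag{9}$$

Since $\Psi_n$ is nondecreasing and $n$ doubles, a sum of these bounds is at most a constant times its last term. The first epoch costs at most $\min\{T,4NR\}$, which both claimed bounds dominate.

*Step 3: the two bounds.* The budget of the last completed epoch satisfies $RNn\le T$. Inserting this in (9) gives $c\sqrt{R\Psi_TT}$.

The epoch after budget $n$ has positive regret only if $4\varepsilon_n\ge\Delta$, which implies $n\le n_\Delta$. The inequality $4\varepsilon_{n_\Delta}\ge\Delta$ gives $\sqrt{Nn_\Delta}\le c\sqrt{\Psi_{n_\Delta}}/\Delta$. Inserting this in (9) gives $cR\Psi_{n_\Delta}/\Delta$. Finally, $R\le c\ln T$. $\blacksquare$

### D. REMAINING PROOFS

#### 1) Proof of Theorem IV.3

Let $\mu(\pi)$ be the expected payoff of a policy $\pi$. Telescoping (3) along a true trajectory of $\pi$ gives

$$V_0^{\mathbf f}(y_0)-\mu(\pi)\ge\mathbb E\sum_{i=1}^N\big(P^{f_i}(u_i)-P_i^*(u_i)\big)\big(V_i^{\mathbf f}\big),\tag{10}$$

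with equality if $\pi$ attains the maxima in (3).

Suppose the event of Lemma C.4 holds at every node. Then (10) gives $V_0^{\mathbf f^\circ}(y_0)\ge\mu^*-N\alpha$. The same holds for $\mathbf f_t$, because $\mathbf f^\circ\in\mathcal V_t$. Accounting for failures,

$$\mathbb E\big[\mu^*-V_0^{\mathbf f_t}(y_0)\big]\le N\alpha+N/n\le N\gamma.$$

The equality case of (10) gives $V_0^{\mathbf f_t}(y_0)-\mu(\pi_t)\le\mathbb E_t\sum_i\omega_{t,i}$. By Lemma C.4, the $n$ test rounds thus have expected regret at most $2Nn\gamma_n$.

The policy drawn for the next epoch has expected gap at most $2N\gamma_n$. Its $2Nn$ batch episodes cost at most $4N^2n\gamma_n$. The very first batches cost at most $2N$.

The theorem is trivial for $T\le2(N+1)$. Otherwise, every epoch that is started has $n\le2T/(N+1)\le T$. Gaps are nonnegative, so we may charge the last epoch in full. Summing

$$6N^2n\gamma_n\le cN^2m_T^{3/2}\sqrt{Npn}\,\ln T$$

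over the powers of two $n\le2T/(N+1)$ proves the claim. $\blacksquare$

#### 2) Proof of Corollary IV.4

We use $2N$ nodes. The first $N$ carry the $z_i$. They have mechanism zero and noise $b_i$, and are active exactly when $x_i=1$. The others carry the $y_i$ in causal order and are always active. Their classes consist of all sums $z_i+\sum_jF_{ij}(y_j)$ over preceding $j$ with admissible $F_{ij}$, where $z_i$ is clipped to $[0,1]$ and $y_j$ to $[-B,B]$.

We use the payoff $\frac12+\frac1{2NB}\sum_iy_i$ with the same clipping, and divide all signals by $B+NM$. This is an instance of (1) with $\ln|\mathcal X|\le N$. Cauchy's estimate gives $K=\mathcal O(NM)$, and we may take $K_r=NM$ and $L=N$. Hence $\ln\Lambda=\mathcal O(N\ln(NM))$.

A function that is holomorphic and bounded by $M$ inside the stated ellipse is, on $[-B,B]$, within $2M\varrho^{-q}/(\varrho-1)$ of a polynomial of degree $q$ [22, Thm. 8.2]. Thus $D(\eta)=\mathcal O(N\ln(2/\eta))$. Apply Theorem IV.2 with gap $\Delta/(2NB)$ and multiply the regret by $2NB$. $\blacksquare$

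#### 3) Proof of Theorem IV.5

Both parts construct $J$ instances on the action set $[J]$ with two properties:

- In instance $k$, action $k$ has payoff $1$ and all other actions have payoff $0$.
- In instance $k$, the observation under any $x\ne k$ is within total variation distance $1/J$ of a law $P_0$ that depends on neither $k$ nor $x$.

These properties force regret $T/2$ for $T\le J/4$. To see this, feed the policy independent samples from $P_0$. It tries at most $T$ actions, so some $k$ is tried with probability at most $1/4$. Couple this run with a run on instance $k$ until $k$ is first played. The coupling fails with probability at most $T/J\le1/4$. On instance $k$, the policy therefore never plays $k$ with probability at least $1/2$.

*(a)* Let $J=2^{L/2-1}$ and $h=2^{1-L}=1/(2J^2)$. Define

$$\sigma(v)=v+\tfrac12\max\{0,h-|v|\},\qquad f_w(x)=\sigma(w-xh),\qquad w\in[0,Jh].$$

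The first node outputs $y_1=f_w(x)+e$, with $e$ uniform on $\{Jh,(J+1)h,\dots,(J+J^2-1)h\}$. Each of the next $L$ nodes applies the tent map $y\mapsto\max\{0,1-|2y-1|\}$ without noise. The payoff is the last signal, clipped to $[0,1]$. For $y_1\in[0,1]$, it equals $2^L\operatorname{dist}(y_1,h\mathbb Z)$.

Instance $k$ has $w=kh$, which keeps $y_1$ in $[0,1]$. For $x=k$, we have $f_w(x)=h/2$ and payoff $1$. For $x\ne k$, we have $f_w(x)=(k-x)h$ and payoff $0$. In the latter case, the law of $y_1$ is within $|k-x|/J^2\le1/J$ of that of $e$, and the other signals are fixed functions of $y_1$. Both properties hold.

It remains to bound the eluder dimension. This is the length of a longest sequence with the following property, for a common threshold $\varepsilon$ no smaller than the given scale. At each point of the sequence, some two functions of the class differ by more than $\varepsilon$, while their squared differences at the earlier points sum to at most $\varepsilon^2$.

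The slopes of $\sigma$ lie in $[1/2,3/2]$, so $|f_w(x)-f_{w'}(x)|$ varies with $x$ by a factor of at most $3$. Each earlier point thus contributes more than $\varepsilon^2/9$, and the sequence has length at most $9$.

*(b)* Let $q_1<\dots<q_J$ be the first $J$ primes and $\Pi$ their product. Let $y=w/q_x+e$, with $e$ uniform on $[J\Pi]$, and let the payoff be $\min\{1,q_J\operatorname{dist}(y,\mathbb Z)\}$. Instance $k$ has $w=\Pi/q_k$.

For $x\ne k$, the shift $w/q_x$ is an integer of size at most $\Pi$. The payoff is $0$, and the law of $y$ is within $1/J$ of that of $e$. For $x=k$, the shift is a noninteger multiple of $1/q_k$, and the payoff is $1$.

Dividing the signal by $J\Pi$ gives an instance of (1) with $D\equiv1$ and $\Lambda=J\Pi q_J$. Hence $\ln\Lambda=\mathcal O(J\ln J)$. $\blacksquare$

#### 4) Proof of Proposition IV.6

Let $d$ root nodes output uniform bits $z$. One further node outputs

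$$y=\langle w,z\rangle+\xi+2U,$$

where $w\in\{0,1\}^d$, $\xi$ is Bernoulli$(1/8)$ and $U$ is uniform on $[2^d]$. The actions are $x\in\{0,1\}^d$, and the payoff is $1-\operatorname{dist}(y-\langle x,z\rangle,2\mathbb Z)$. After dividing $y$ by $2^{d+2}$, this is an instance of (1) in which $N$, $D$, $\ln\Lambda$ and $\ln|\mathcal X|$ are $\mathcal O(d)$. The optimal action is $w$, with $\mu(w)=7/8$. All other actions have $\mu(x)=1/2$.

For some $T=\mathrm{poly}(d)$, the assumed policy has regret at most $T/8$. The action of a uniformly random round then equals $w$ with probability at least $2/3$.

Given an LPN sample $(z,b)$, we draw $U$ and show the policy $(z,b+2U)$. Since $\langle w,z\rangle+\xi=b+2j$ with $0\le j\le d$, this observation is within total variation distance $d2^{-d}$ of a true one. We thus recover $w$ in polynomial time with probability at least $2/3-Td2^{-d}$. $\blacksquare$
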